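# Computable Iterated Belief Base Revision: A Uniqueness Theorem over Essentially Undecidable Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritised belief bases are the usual means of turning a belief revision policy into an algorithm. Many policies have been encoded by such bases, and some have been shown to resist encoding, but it has not been known which ones an algorithm can carry out. This work answers the question for finite priority graphs over any essentially undecidable theory, such as Peano arithmetic. In this setting, lexicographic revision is the only computable policy that treats equivalent inputs alike and satisfies AGM faithfulness and the first two Darwiche–Pearl postulates. This holds whatever additional memory the agent keeps, and none of these hypotheses can be omitted. We also characterise the computable policies that remain when faithfulness is dropped. For ordinary propositional logic and polynomial time, the corresponding uniqueness statement for language-independent policies is equivalent to P ≠ NP. For policies that are only invariant under permuting and negating symbols, a counterexample would place graph isomorphism in RP.

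## Introduction

The AGM theory (Alchourrón, Gärdenfors, and Makinson 1985) and its iterated extension by Darwiche and Pearl (1997) constrain rational belief change without determining it. Natural revision (Boutilier 1993), restrained revision (Booth and Meyer 2006) and lexicographic revision (Nayak, Pagnucco, and Peppas 2003) are three of the many policies they admit. An agent who is to follow one of them needs a finite description of her beliefs and a procedure for changing it. This is one of the motivations for belief bases (Hansson 1992) and their prioritised versions (Rott 2009; Liu 2011).

Souza, Moreira, and Vieira (2019) asked which policies can be carried out by transforming Liu's priority graphs. They gave sufficient conditions for several postulates and proved that no graph transformation induces natural revision. Their proof uses the fact that a graph does not determine which worlds are possible. Souza and Moreira (2019) then recovered natural revision by fixing the set of worlds and allowing consistency tests. The obstacle may thus appear to be a matter of definitions.

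In this work, we fix the set of worlds and ask only that the new base be computable. The algorithm may take any amount of time, search for proofs, introduce new sentences and consult the agent's history. It is not required to decide what the agent believes. Our main result (Theorem 11) is the following.

> Over an essentially undecidable theory, a computable revision of finite prioritised bases that treats equivalent inputs alike, and satisfies AGM faithfulness and the first two Darwiche–Pearl postulates, is lexicographic revision.

Thus Recalcitrance, the much-criticised postulate that singles out lexicographic revision, follows from computability and widely accepted postulates. The undecidability of consistency does not by itself explain this. The theorem fails for pure first-order logic, and over Peano arithmetic it fails as soon as either Darwiche–Pearl postulate is removed.

The reason is that computability imposes an independence condition of the kind studied in social choice. The revised comparison of two worlds cannot depend on the truth value of the input at other worlds. From any failure of this condition, we extract a decidable completion of the theory. The same method applies to non-prioritised change and to polynomial-time algorithms.

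The next section collects the necessary background. We then prove the main theorem and characterise computable changes that need not be faithful. After treating polynomial time, we show in Section **Negative Results** that our hypotheses are needed. A comparison with the literature and some open questions close the paper.

## Background

Let $\mathcal L$ be the classical propositional language over the symbols $p_0,p_1,\dots$

**Definition 1.** A *theory* is a consistent, computably enumerable set $T\subseteq\mathcal L$. Its *worlds* are the valuations satisfying it, and $W$ denotes the set of worlds. The theory is *essentially undecidable* if no world is computable.

Ordinary propositional logic is the case $T=\emptyset$. A consistent, effectively axiomatised first-order theory is covered by letting the symbols enumerate its atomic and quantified sentences, and taking for $T$ its theorems. The worlds are then its complete extensions, and essential undecidability has its classical meaning. Robinson arithmetic and all its consistent, effectively axiomatised extensions have this property (Tarski, Mostowski, and Robinson 1953).

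Fix $T$. We write $\varphi(w)\in\{0,1\}$ for the value of $\varphi$ at $w$, and $[\![\varphi]\!]$ for the set of worlds satisfying $\varphi$. Consistency, contingency, entailment $\vdash$ and equivalence $\equiv$ are all relative to $W$. By compactness, $\vdash$ is computably enumerable. Any choice of truth values at finitely many distinct worlds is realised by some sentence.

**Definition 2** (Liu 2011). A *P-graph* is a pair $G=\langle\Phi,\prec\rangle$, where $\Phi$ is a finite family of sentences, called *nodes*, and $\prec$ is a strict partial order on the nodes. A sentence may occur as several nodes. We put $w\le_G w'$ iff, for each node $\xi$ true at $w'$ and false at $w$, some node $\zeta\prec\xi$ is true at $w$ and false at $w'$.

Lower worlds are more plausible. For a preorder $\le$, we write $<$ for its strict part and $\sim$ for its symmetric part, and call worlds related by $\sim$ *tied*. The set $\mathit{Min}_\le A$ consists of the members of $A$ with no member of $A$ strictly below them. The following properties are standard.

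**Fact 3** (Andréka, Ryan, and Schobbens 2002; Liu 2011).

1. The relation $\le_G$ is a preorder, and two worlds are tied iff they agree on all nodes. Hence there are finitely many tie classes, each defined by a sentence.
2. Let $\varphi;G$ be $G$ with a new node $\varphi$ preceding all others. Then $w\le_{\varphi;G}w'$ iff $\varphi(w)>\varphi(w')$, or $\varphi(w)=\varphi(w')$ and $w\le_G w'$.
3. The disjoint union $G\parallel H$ induces the intersection of $\le_G$ and $\le_H$.
4. Suppose that each world satisfies exactly one of $c_1,\dots,c_n$, some of which may be inconsistent, and let $R$ be a preorder on the indices. The graph with nodes $\bigvee_{jRi}c_j$, for $i\le n$, and no priorities puts a $c_j$-world weakly below a $c_k$-world iff $jRk$.

A *P-graph transformation* $\dagger$ maps a graph and a sentence to a graph. An agent may, however, remember more than her current graph, such as numerical ranks or past inputs. To cover these possibilities, we consider her dispositions at a single moment.

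**Definition 4.** A *state* is a pair $S=\langle G,g\rangle$, where $G$ is a P-graph and $g$ assigns a P-graph to each sentence. We write $\le$ for $\le_G$ and $\le_\varphi$ for $\le_{g(\varphi)}$. Two states are *equivalent* if these relations coincide. The state is *computable* if $g$ is, and *$X$-computable* if $g$ is computable with oracle $X$.

Computability in this sense does not depend on the choice of P-graphs as a data structure. It says only that the agent can compare two worlds after a revision.

**Fact 5.** A family of preorders $\le_\varphi$ on $W$ is induced by a computable $g$ iff some algorithm, given $\varphi$ and oracles for any two worlds $w,w'$, halts and decides whether $w\le_\varphi w'$.

*Proof.* A computable $g$ yields such an algorithm by Definition 2. Conversely, given $\varphi$, let $A_{n,s}$ be the set of assignments to the first $n$ symbols that are compatible with the first $s$ members of $T$. Search for $n$ and $s$ such that:

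- on every pair from $A_{n,s}$, the algorithm halts within $n$ steps without querying further symbols;
- its answers form a preorder on $A_{n,s}$.

By compactness of $W^2$, one $n$ bounds the running time and the queries for all pairs of worlds. For this $n$ and large $s$, every member of $A_{n,s}$ extends to a world. So the search succeeds, and Fact 3(4) gives the graph. ∎

We use the following postulates, understood for all sentences and worlds.

- **(Ext)** If $\varphi\equiv\psi$, then ${\le_\varphi}={\le_\psi}$.
- **(Faith)** If $\varphi$ is consistent, then $\mathit{Min}_{\le_\varphi}W=\mathit{Min}_\le[\![\varphi]\!]$.
- **(DP-1)** The relations $\le_\varphi$ and $\le$ agree on $[\![\varphi]\!]$.
- **(DP-2)** The relations $\le_\varphi$ and $\le$ agree on $[\![\neg\varphi]\!]$.

The next four concern worlds $w\vDash\varphi$ and $w'\nvDash\varphi$.

- **(DP-3)** If $w<w'$, then $w<_\varphi w'$.
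- **(DP-4)** If $w\le w'$, then $w\le_\varphi w'$.
- **(Ind)** If $w\le w'$, then $w<_\varphi w'$.
- **(Rec)** $w<_\varphi w'$.

Postulate Ext is the usual irrelevance of the syntax of the input (see Booth and Chandler 2018). It allows any dependence on the syntax of the base. Independence (Ind) is due to Booth and Meyer (2006) and Jin and Thielscher (2007), and Recalcitrance (Rec) to Nayak, Pagnucco, and Peppas (2003).

A state is *lexicographic* if ${\le_\varphi}={\le_{\varphi;G}}$ for all $\varphi$. By Fact 3(2), this amounts to DP-1, DP-2 and Rec. A transformation $\dagger$ satisfies a postulate, or is lexicographic, if this holds of every state $\langle G,\dagger(G,\cdot)\rangle$.

Most of our arguments need only a weak consequence of DP-1 and DP-2.

- **(Tie)** If $w\sim w'$ and $\varphi(w)=\varphi(w')$, then $w\sim_\varphi w'$.

## Computable Priority Changes and the Postulates of Iterated Revision

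Our aim is to derive the following independence of irrelevant alternatives from computability.

- **(IIA)** If $\varphi(w)=\psi(w)$ and $\varphi(w')=\psi(w')$, then $w\le_\varphi w'$ iff $w\le_\psi w'$.

The basic tool is a bisection argument. If a test depends only on the meaning of a sentence, and gives different answers for $\bot$ and $\top$, then we can locate a world at which its answer changes.

**Proposition 6.** Let $\delta$ be a sentence, and let $h:\mathcal L\to\{0,1\}$ satisfy:

- $h(\bot)\ne h(\top)$;
- $h(\theta)=h(\theta')$ whenever $\theta$ and $\theta'$ agree throughout $[\![\delta]\!]$.

Then $h$ computes a world in $[\![\delta]\!]$. If $T=\emptyset$, a satisfying assignment of $\delta$ can be found in polynomial time with oracle $h$.

*Proof.* We construct sentences $a_n$, and conjunctions $c_n$ of literals deciding $p_0,\dots,p_{n-1}$, such that
$$h(a_n)\ne h(a_n\vee c_n).$$
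Start with $a_0=\bot$ and $c_0=\top$. At step $n$, let $b=a_n\vee(c_n\wedge p_n)$.

If $h(a_n)\ne h(b)$, put $a_{n+1}=a_n$ and $c_{n+1}=c_n\wedge p_n$. Otherwise, put $a_{n+1}=b$ and $c_{n+1}=c_n\wedge\neg p_n$. In this second case the inequality persists because $a_{n+1}\vee c_{n+1}\equiv a_n\vee c_n$.

Each $c_n\wedge\delta$ is consistent, for otherwise $a_n$ and $a_n\vee c_n$ would agree throughout $[\![\delta]\!]$. By compactness, the chosen literals define a world satisfying $\delta$.

If $T=\emptyset$, list the symbols of $\delta$ first and stop when they are decided. After $n$ steps, the sentences have $O(n^2)$ occurrences of symbols. ∎

Our test will compare two worlds after a revision. These worlds may be uncomputable, so we cannot simply evaluate the nodes at them. We use proof search instead.

**Fact 7.** Let $H$ be a P-graph and let $\alpha,\alpha'$ be consistent sentences. Suppose that all $\alpha$-worlds are tied in $\le_H$, and so are all $\alpha'$-worlds. From $H,\alpha,\alpha'$ one can compute whether the $\alpha$-worlds are weakly below the $\alpha'$-worlds.

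*Proof.* By Fact 3(1), exactly one of $\alpha\vdash\xi$ and $\alpha\vdash\neg\xi$ holds for each node $\xi$. Enumerate entailments until it appears, do the same for $\alpha'$, and apply Definition 2. ∎

A failure of IIA now provides a test, obtained by interpolating between the two inputs.

**Proposition 8.** Let $\langle G,g\rangle$ satisfy Ext and Tie, and suppose that IIA fails for $\varphi,\psi,w,w'$. Put
$$\delta=\neg(\varphi\leftrightarrow\psi),\qquad \chi_\theta=(\neg\theta\wedge\varphi)\vee(\theta\wedge\psi),$$
and let $h(\theta)=1$ iff $w\le_{\chi_\theta}w'$. Let $\alpha$ be the conjunction recording the truth values at $w$ of $\varphi$, $\psi$ and the nodes of $G$. Define $\alpha'$ likewise for $w'$. Then:

1. $h$ and $\delta$ satisfy the hypotheses of Proposition 6;
2. for every $\theta$, all $\alpha$-worlds are tied in $\le_{\chi_\theta}$, and so are all $\alpha'$-worlds.

*Proof.* We have $\chi_\bot\equiv\varphi$ and $\chi_\top\equiv\psi$. Outside $[\![\delta]\!]$, the sentence $\chi_\theta$ agrees with $\varphi$, whatever $\theta$ is. So Ext gives the first claim.

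The $\alpha$-worlds are tied in $\le$, agree on $\varphi$, and lie outside $[\![\delta]\!]$. They therefore agree on $\chi_\theta$, and Tie applies. The same holds for $\alpha'$. ∎

**Theorem 9.** Let an $X$-computable state satisfy Ext and Tie. If IIA fails for the inputs $\varphi$ and $\psi$, then $X$ computes a world at which $\varphi$ and $\psi$ differ. In particular, over an essentially undecidable theory, every computable state satisfying Ext and Tie satisfies IIA.

*Proof.* Take $h,\alpha,\alpha'$ from Proposition 8. The sentences $\alpha$ and $\alpha'$ are consistent and do not depend on $\theta$. Applying Fact 7 to $g(\chi_\theta)$ shows that $h$ is $X$-computable. Proposition 6 then gives the world. ∎

It remains to combine independence with faithfulness. We strengthen the input until a given world is among its most plausible models, as in Theorem 1 of Booth and Chandler (2018).

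**Proposition 10.** Let a state satisfy Faith and Tie. Suppose that $w\vDash\varphi$ and $w'\nvDash\varphi$, but $w<_\varphi w'$ fails. Let $\psi$ define the set of $\varphi$-worlds tied with $w$ in $\le$. Then IIA fails for $\varphi$ and $\psi$, at $(w,w')$ or at $(w',w)$.

*Proof.* All $\psi$-worlds are tied in $\le$, so Faith gives $\mathit{Min}_{\le_\psi}W=[\![\psi]\!]$. The world $w'$ is outside this set, and $\le_\psi$ has finitely many tie classes. Hence $v<_\psi w'$ for some $\psi$-world $v$. By Tie, $v\sim_\psi w$, so $w<_\psi w'$. Yet $\varphi$ and $\psi$ agree at $w$ and at $w'$. ∎

**Theorem 11.** Let a computable state $\langle G,g\rangle$ satisfy Ext, Faith, DP-1 and DP-2. Then ${\le_\varphi}={\le_{\varphi;G}}$ for every $\varphi$ that holds in no computable world. In particular, if $T$ is essentially undecidable, the state is lexicographic.

*Proof.* The state satisfies Tie. If Rec failed at $\varphi$, Proposition 10 would give a failure of IIA for $\varphi$ and some $\psi\vdash\varphi$. Theorem 9 would then give a computable world satisfying $\varphi\wedge\neg\psi$. So Rec holds at $\varphi$, and DP-1 and DP-2 determine the remaining comparisons. ∎

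Prefixing is computable and satisfies all the hypotheses. Over an essentially undecidable theory there is therefore exactly one such policy.

The theorem applies separately at every moment of an agent's life. Her order after any sequence of revisions is thus obtained by prefixing the inputs to her initial graph, and additional memory has no effect on it. The theorem also constrains pure first-order logic, where it applies to every input that entails Robinson arithmetic.

## Deriving Belief Change Policies from Computability

Non-prioritised policies need not accept their input, and so need not satisfy Faith. We now characterise the computable ones that satisfy Ext and Tie. Each tie class is assigned two positions in advance, and the input only selects which of the two a world takes.

**Theorem 12.** Let $T$ be essentially undecidable, let $S$ be a state, and let $C$ be the set of tie classes of $\le$. The following are equivalent.

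1. $S$ satisfies Ext and Tie and is equivalent to a computable state.
2. There is a preorder $\sqsubseteq$ on $C\times\{0,1\}$ such that, for all $\varphi,w,w'$,
$$w\le_\varphi w'\quad\text{iff}\quad([w],\varphi(w))\sqsubseteq([w'],\varphi(w')).$$

*Proof.* Assume (2). Ext and Tie are immediate. Fix a defining sentence $c$ for each class. Fact 3(4), applied to the sentences $c\wedge\varphi$ and $c\wedge\neg\varphi$, computes a graph for $\le_\varphi$.

Assume (1). Every consistent sentence has infinitely many worlds. Otherwise some sentence would have exactly one world, and proof search would compute it. So there is a sentence $\gamma$ taking both truth values in every class.

Put $(c,i)\sqsubseteq(d,j)$ iff $v\le_\gamma v'$, where $v\in c$ and $v'\in d$ have $\gamma(v)=i$ and $\gamma(v')=j$. By Tie, this is a well-defined preorder.

Given $\varphi,w,w'$, choose distinct $v,v'\notin\{w,w'\}$ with
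$$v\sim w,\quad v'\sim w',\quad\gamma(v)=\varphi(w),\quad\gamma(v')=\varphi(w').$$
Choose $\psi$ agreeing with $\varphi$ at $w,w'$ and with $\gamma$ at $v,v'$. Then
$$w\le_\varphi w'\iff w\le_\psi w'\iff v\le_\psi v'\iff v\le_\gamma v'.$$
The outer equivalences hold by Theorem 9, and the middle one by Tie. ∎

Reading the postulates at the input $\gamma$ gives the following special case.

**Corollary 13.** Let $T$ be essentially undecidable, and consider states all of whose preorders are total. Up to equivalence, the computable ones satisfying Ext, DP-1, DP-2 and Ind are exactly those given by a total preorder $\sqsubseteq$ such that $(c,1)\sqsubset(c,0)$, and $(c,i)\sqsubseteq(d,i)$ iff $c\le d$.

These are the interval structures by which Booth and Meyer (2011) model non-prioritised revision. Their axiomatisation uses additional postulates relating revisions by different inputs. In our setting, computability takes the place of those postulates.

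In Theorem 12, the preorder $\sqsubseteq$ may vary with the agent's memory. We next consider policies that depend only on the induced order.

**Definition 14.** A *dynamic operator* $\star$ assigns a preorder on $W$ to each pair $(\le_G,[\![\varphi]\!])$. A transformation $\dagger$ *implements* $\star$ if $\dagger(G,\varphi)$ always induces this preorder. The *type* of $(w,w')$ in $(G,\varphi)$ consists of the truth values of
$$w\le_G w',\qquad w'\le_G w,\qquad w\vDash\varphi,\qquad w'\vDash\varphi.$$
The operator is *pairwise* if whether $w$ is weakly below $w'$ in its result is a fixed function of this type.

**Theorem 15.** Let $T$ be essentially undecidable. A dynamic operator satisfying Tie is implemented by a computable transformation iff it is pairwise.

*Proof.* $\Rightarrow$: Call a *cell* of $(G,\varphi)$ a maximal set of worlds agreeing on $\varphi$ and on all nodes. The type of a pair tells whether its members share a cell. If they do, Tie determines the outcome.

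Fix any other type $\tau$. For contingent $\beta$, Fact 3(4) gives an instance with the two cells $[\![\neg\beta]\!]$ and $[\![\beta]\!]$, in which a $\neg\beta$-world and a $\beta$-world have type $\tau$. The preorder and the truth set of the input in this instance are determined by $\tau$ and $\beta$. Let $o(\beta)$ be the outcome for such a pair, which is well defined by Tie.

Now let $(w,w')$ have type $\tau$ in an arbitrary instance $(G,\varphi)$. Let $\alpha$ define the cell of $w$, and let $\beta$ be any consistent sentence whose worlds lie in the cell of $w'$. We claim that the outcome for $(w,w')$ is $o(\beta)$.

Given $\theta$, put $\rho=\theta\wedge\neg\beta$. Replace each sentence $\xi$ among the nodes and the input by
$$(\rho\wedge\xi(w))\vee(\neg\rho\wedge\xi),$$
reading $\xi(w)$ as $\top$ or $\bot$. This makes the $\rho$-worlds behave like $w$, and changes no value at an $\alpha$-world or a $\beta$-world. So Tie and Fact 7 let us compute the outcome $h(\theta)$ for an $\alpha$-world and a $\beta$-world in the modified instance.

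The function $h$ respects equivalence, and there is no computable world. Proposition 6, with $\delta=\top$, therefore gives $h(\bot)=h(\top)$. The former is the outcome for $(w,w')$, and the latter is $o(\beta)$. This proves the claim.

Applied to the two-cell instances themselves, the claim gives $o(\beta)=o(\beta')$ for every consistent $\beta'\vdash\beta$. Given contingent $\beta_1$ and $\beta_2$, strengthen them to consistent sentences $\beta_1'$ and $\beta_2'$ that are both false at one fixed world. This is possible because consistent sentences have infinitely many worlds. Then $\beta_1'\vee\beta_2'$ is contingent, and
$$o(\beta_1)=o(\beta_1')=o(\beta_1'\vee\beta_2')=o(\beta_2')=o(\beta_2).$$
So the outcome depends only on $\tau$.

$\Leftarrow$: List all formal assignments of truth values to the nodes and the input, whether consistent or not. Definition 2 preorders them, so each pair has a type. Apply the operator's function on types to obtain a relation $R$.

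Since $W$ is infinite, Fact 3(4) realises the types of any three assignments by three worlds in some instance. As $\star$ always returns preorders, $R$ is a preorder. Fact 3(4) now computes the required graph. ∎

A pairwise operator makes sense on every subset of $W$ and commutes with restriction to subsets. This is the property from which Souza, Moreira, and Vieira (2019) derive their negative result, and in their framework it is built into the definitions. Under the hypotheses of Theorem 15, it is forced by computability even though the set of worlds is fixed.

## Priority Changes in Polynomial Time

In this section $T=\emptyset$, and sentences are written as formulas in the ordinary way. Computable worlds now exist, but they can be hard to find. An efficient policy can depart from Rec only when it is able to find another model of its input.

**Proposition 16.** Let $\dagger$ run in polynomial time and satisfy Ext, Faith and Tie. Given $G$, $\varphi$, and finite lists of the symbols true at worlds $w,w'$ witnessing a failure of Rec, one can find in polynomial time a model of $\varphi$ that is not tied with $w$ in $\le_G$.

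*Proof.* Take $\psi$ from Proposition 10 and $h$ from Proposition 8. Evaluating the output graph at $w$ and $w'$ computes $h$ in polynomial time. Proposition 6 then finds a model of $\varphi\wedge\neg\psi$. ∎

A policy could always try one favourite valuation. To obtain uniqueness, we need an invariance condition that excludes such favourites.

**Definition 17.** A transformation *respects* a substitution $\sigma$ of sentences for symbols if $\dagger(\sigma G,\sigma\varphi)$ and $\sigma(\dagger(G,\varphi))$ always induce the same preorder. It is *symmetric* if it respects the exchange of any two symbols and the negation of any symbol. It is *language independent* if it respects every substitution that has an inverse up to equivalence.

Symmetry is the weaker condition. For example, it allows a policy to use Hamming distances, which language independence does not.

We relate symmetry to two problems. One is graph isomorphism. The other is the *hidden shift problem*: given tuples of formulas computing injective maps $F,F':\{0,1\}^n\to\{0,1\}^\ell$, with the promise that $F'(x)=F(x\oplus s)$ for some $s$ and all $x$, find $s$. This is a form of Simon's (1997) problem, with formulas in place of an oracle.

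**Proposition 18.** Let $h$ be a polynomial-time, two-valued function on the sentences over a cofinite set of symbols. Suppose that $h$ respects equivalence, is invariant under permuting and negating these symbols, and has $h(\bot)\ne h(\top)$. Then the hidden shift problem is solvable in polynomial time, and graph isomorphism is in RP.

*Proof.* Read a tuple $F$ of $\ell$ formulas as an integer-valued function. For $0\le t\le2^\ell$, there are polynomial-size formulas $[F<t]$ and $[F=t]$ with the indicated meanings.

Suppose that $h([F<a])\ne h(\top)$. Since $[F<2^\ell]\equiv\top$, binary search between $a$ and $2^\ell$ finds a number $t=t_a(F)\ge a$ such that
$$h([F<t])\ne h([F<t+1]).$$
These two formulas are inequivalent, so $t$ is a value of $F$. The search uses only values of $h$. Hence $t_a(F)$ is unchanged when the arguments of $F$ are permuted or negated.

*Hidden shift.* By this invariance, $t_0(F)=t_0(F')$. Call this number $t$. Apply Proposition 6, with $\delta=[F=t]$, to
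$$\theta\mapsto h\big([F<t]\vee([F=t]\wedge\theta)\big).$$
This finds $x$ with $F(x)=t$. In the same way, find $x'$ with $F'(x')=t$. By injectivity, $s=x\oplus x'$.

*Graph isomorphism.* Consider graphs with vertices $1,\dots,k$, where $k\ge2$, and put $m=k^2$. Give vertex $i$ a *label* $x^i=(x^i_1,\dots,x^i_k)$, where each block $x^i_r$ consists of $m$ symbols and all symbols are distinct. Let
$$\eta=\bigvee_{i<j}[x^i=x^j]$$
say that two labels have the same value. The algorithm computes $h(\eta)$ and distinguishes two cases.

Suppose first that $h(\eta)=h(\bot)$. For a graph $\Gamma$, let $F_\Gamma(x)=0$ if $\eta$ holds. Otherwise, let $F_\Gamma(x)$ be a leading 1 followed by the adjacency matrix of $\Gamma$, with the vertices listed by increasing label. Comparison and counting have uniform polynomial-size formulas (Wegener 1987), so formulas for $F_\Gamma$ can be built in polynomial time.

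Since $[F_\Gamma<1]\equiv\eta$, the number $t_1(F_\Gamma)$ is defined. It is a nonzero value of $F_\Gamma$, so it encodes a graph isomorphic to $\Gamma$. Isomorphic graphs give functions that differ by a permutation of the labels, and so give the same number. Comparing these numbers decides isomorphism.

Suppose now that $h(\eta)\ne h(\bot)$. For a formula $U$ on $m$ symbols, put
$$\eta_U=\bigvee_{i<j}\Big(U(x^i_i\oplus x^j_i)\wedge U(x^i_j\oplus x^j_j)\wedge\bigwedge_{r\ne i,j}[x^i_r=x^j_r]\Big).$$
If $U$ is unsatisfiable, then $h(\eta_U)=h(\bot)$. If $U$ has exactly one solution $s$, then $\eta_U$ is equivalent to the result of replacing each block $x^i_i$ of $\eta$ by $x^i_i\oplus s$. This replacement only negates symbols, so $h(\eta_U)=h(\eta)\ne h(\bot)$.

Isomorphism of two given graphs is expressed by the satisfiability of a polynomial-size formula on the $m$ entries of a permutation matrix. By Valiant and Vazirani (1986), conjoining suitably sampled parity equations on the same symbols leaves a satisfiable formula with exactly one solution, with probability $\Omega(1/m)$. An unsatisfiable formula stays unsatisfiable. So $O(m)$ repetitions of the test above decide isomorphism with one-sided error. ∎

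**Theorem 19.** Let $T=\emptyset$, and let $\dagger$ be a polynomial-time transformation that satisfies Ext, Faith, DP-1 and DP-2 and is not lexicographic.

1. If $\dagger$ is symmetric, then the hidden shift problem is solvable in polynomial time and graph isomorphism is in RP.
2. If $\dagger$ is language independent, then P = NP.

*Proof.* By Proposition 10, IIA fails at some graph $G$. Take $h,\chi_\theta,\alpha,\alpha'$ from Proposition 8. Call a symbol *fresh* if it does not occur in $G$, $\varphi$ or $\psi$, and restrict $h$ to sentences over fresh symbols.

By Proposition 8(2), we may assume that all fresh symbols are false at $w$ and $w'$. So $h$ runs in polynomial time.

Let $\sigma$ be a substitution on the fresh symbols that $\dagger$ respects, extended by the identity on the other symbols. Then $\sigma G=G$ and $\sigma\chi_\theta=\chi_{\sigma\theta}$. Writing $v^\sigma$ for the valuation $p\mapsto(\sigma p)(v)$, we obtain
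$$w\le_{\chi_{\sigma\theta}}w'\quad\text{iff}\quad w^\sigma\le_{\chi_\theta}(w')^\sigma.$$
As $w^\sigma\vDash\alpha$ and $(w')^\sigma\vDash\alpha'$, Proposition 8(2) gives $h(\sigma\theta)=h(\theta)$. The first claim now follows from Proposition 18.

For the second, recall that all nonempty clopen subsets of Cantor space are homeomorphic, and that each homeomorphism of Cantor space is given by an invertible substitution. Any contingent sentence can therefore be carried to any other, up to equivalence. So $h$ is constant on contingent sentences.

This constant differs from $h(\bot)$ or from $h(\top)$. Let $q$ be a fresh symbol not in $\theta$. In the first case, $\theta$ is satisfiable iff $h(\theta\wedge q)\ne h(\bot)$. In the second, it is satisfiable iff $h(\neg(\theta\wedge q))\ne h(\top)$. ∎

## Negative Results

We now show that uniqueness fails when its hypotheses are weakened. Our first examples give full priority to only some of the worlds satisfying the input.

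**Fact 20.** Let $\mu\vdash\varphi$. Suppose that $[\![\mu]\!]$ is downward closed within $[\![\varphi]\!]$ under $\le_G$, and nonempty if $\varphi$ is consistent. Then the result $(\varphi;G)\parallel(\mu;G)$ satisfies Faith, DP-1 to DP-4 and Ind at $\varphi$. It violates Rec if there are $w\vDash\varphi\wedge\neg\mu$ and $w'\nvDash\varphi$ with $w\not\le_G w'$.

*Proof.* On $[\![\neg\varphi]\!]$, both components induce $\le_G$. On $[\![\varphi]\!]$, the first induces $\le_G$, and the second induces a relation containing $\le_G$, by downward closure. This gives DP-1 and DP-2.

Let $w\vDash\varphi$ and $w'\nvDash\varphi$. The first component prevents $w'$ from being weakly below $w$. By the second, $w$ is below $w'$ iff $w\vDash\mu$ or $w\le_G w'$. This gives Ind, hence DP-3 and DP-4, and the claim about Rec.

Every $\neg\varphi$-world is strictly above every $\mu$-world, and none is below a $\varphi$-world. So Faith follows from DP-1. ∎

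A single world is enough to choose $\mu$. This identifies exactly the information needed to avoid lexicographic revision.

**Theorem 21.** Let $T$ have at least three worlds. For every oracle $X$, the following are equivalent.

1. $X$ computes a world.
2. Some $X$-computable transformation implements a dynamic operator, satisfies Faith, DP-1 to DP-4 and Ind, and is not lexicographic.
3. Some $X$-computable state satisfies Ext, Faith, DP-1 and DP-2, and is not lexicographic.

*Proof.* Clearly (2) implies (3). Proposition 10 and Theorem 9 show that (3) implies (1).

Let $X$ compute a world $u$. If $u\nvDash\varphi$, put $\mu=\varphi$. Otherwise, let $\mu$ define the $\varphi$-worlds that are not strictly above $u$ in $\le_G$. By Definition 2, such a sentence can be written in polynomial time from $\varphi$, $G$ and the values of the nodes at $u$. Its truth set depends only on $\le_G$ and $[\![\varphi]\!]$, and Fact 20 applies.

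To violate Rec, take two further worlds $w,w'$. Let $G$ have a single node, true at $u$ and $w'$ and false at $w$. Let $\varphi$ be true at $u$ and $w$ and false at $w'$. ∎

Among theories with at least three worlds, uniqueness thus holds exactly for the essentially undecidable ones. It fails for pure first-order logic, since the theory of a finite structure in a finite signature is decidable. For Peano arithmetic (PA), the oracles that allow another policy are exactly those computing a completion of PA. Some of these do not compute the halting problem (Jockusch and Soare 1972).

The same construction limits the polynomial-time results.

**Corollary 22.** Let $T=\emptyset$. There is a polynomial-time transformation as in Theorem 21(2) that respects all permutations of symbols. There is a language-independent one iff P = NP.

*Proof.* For the first claim, take for $u$ the valuation that makes all symbols false.

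For the second, Theorem 19 gives one direction. If P = NP, then the polynomial hierarchy collapses to P. We can then find in polynomial time a $\varphi$-world weakly below all $\varphi$-worlds, or determine that none exists. Let $\mu$ define the $\varphi$-worlds tied with it, or put $\mu=\varphi$ if there is none. This choice is language independent, and Fact 20 and the preceding example apply. ∎

We return to arithmetic. Faith is needed in Theorem 11, as leaving the graph unchanged shows. Ext is needed because one can store a non-lexicographic result from Fact 20 for a single pair of strings $(G,\varphi)$, and use prefixing everywhere else.

The need for each of DP-1 and DP-2 is less evident. An agent cannot decide whether a sentence is consistent, but she can write the assertion of its consistency into her base.

**Theorem 23.** Over PA, there are two computable transformations that implement dynamic operators, preserve totality, satisfy Faith, DP-3 and DP-4, and violate Rec. The first also satisfies DP-2, and the second also satisfies DP-1.

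*Proof.* Let $\mathrm{Con}(\theta)$ be the standard sentence asserting the consistency of $\mathrm{PA}+\theta$. If $\theta$ is inconsistent, PA refutes $\mathrm{Con}(\theta)$. If $\theta\equiv\theta'$, the derivability conditions give $\mathrm{Con}(\theta)\equiv\mathrm{Con}(\theta')$.

Let $c$ and $d$ range over the conjunctions that assign a truth value to each node of $G$, ordered formally by Definition 2. Compute
$$\nu=\bigvee_c\Big(c\wedge\mathrm{Con}\big(\varphi\wedge\textstyle\bigvee_{d<c}d\big)\Big).$$
A consistent $c$ defines a tie class, and the inner disjunction defines the worlds strictly below that class. This has three consequences.

- **(i)** $[\![\nu]\!]$ depends only on $\le_G$ and $[\![\varphi]\!]$.
- **(ii)** Every $\nu$-world has a $\varphi$-world strictly below it.
- **(iii)** The world $t$ of true arithmetic satisfies $\nu$ whenever some $\varphi$-world is strictly below it.

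The transformations return $\mu_1;G$ and $\mu_2;G$, where
$$\mu_1=\varphi\wedge\neg\nu,\qquad\mu_2=\varphi\vee\nu.$$
By (i) they implement dynamic operators, and prefixing preserves totality.

By (ii), $[\![\mu_1]\!]$ is a subset of $[\![\varphi]\!]$ containing all its minimal worlds, while $[\![\mu_2]\!]$ adds only worlds strictly above some $\varphi$-world. Both sets therefore have the same minimal worlds as $[\![\varphi]\!]$, which gives Faith.

All $\neg\varphi$-worlds falsify $\mu_1$, so the first transformation satisfies DP-2, DP-3 and DP-4. All $\varphi$-worlds satisfy $\mu_2$, so the second satisfies DP-1, DP-3 and DP-4.

Finally, take distinct worlds $v,v'$ other than $t$. For the first transformation, choose $G$ with $v<v'<t$, and $\varphi$ true at $v,t$ and false at $v'$. By (iii), both $v'$ and $t$ falsify $\mu_1$, so $v'$ stays below $t$.

For the second, choose $G$ with $v<t<v'$, and $\varphi$ true at $v,v'$ and false at $t$. By (iii), both $t$ and $v'$ satisfy $\mu_2$, so $t$ stays below $v'$. In each case Rec fails. ∎

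## Related Work

Our question comes from Souza, Moreira, and Vieira (2019). Souza and Moreira (2019) characterise the transformations that induce operators on all models, and introduce grounded graphs to represent further policies. Their language has finitely many symbols, so computability is not at issue. Theorems 11 and 15 show that, over essentially undecidable theories, fixing the worlds does not make a policy such as natural revision executable.

The closest axiomatic work is that of Booth and Meyer (2011) and Booth and Chandler (2018). The representation by two positions per world is due to Booth and Meyer. Booth and Chandler show that the corresponding postulates, together with AGM, leave only lexicographic revision, and they take this as a reason to weaken those postulates. Chandler and Booth (2019) characterise natural, restrained and lexicographic revision using restricted independence axioms. These works assume independence. Our contribution is to derive it from computability, which shows that over arithmetic the additional operators allowed by the weaker axioms cannot be computed on finite bases.

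Liberatore (2021; 2023; 2025) studies the complexity and succinctness of particular propositional policies. He finds that comparing two worlds takes polynomial time for lexicographic and very radical revision, and is hard for natural and restrained revision, among others. Our results concern every policy satisfying the stated conditions, with no assumption about how it is defined.

Sauerwald and Beierle (2022) show that iterated belief change can simulate Turing machines. Klumpp and Ribeiro (2024) prove that uncomputable AGM contractions exist in a wide class of logics, and construct computable ones for temporal logic. They assume that equivalence is decidable, and do not obtain uniqueness.

Our arguments belong to the tradition of Rice's (1953) theorem. Bisection is a familiar device: it underlies the completion of decidable theories, and Boyle, Chung, and Pass (2014) use it to find an input on which two circuits differ. Borchert and Stephan (1996) and Hemaspaandra and Rothe (1999) prove hardness for properties that depend only on a circuit's solution count. Impagliazzo et al. (2017) obtain satisfiability algorithms from sufficiently sensitive properties. The idea of embedding a uniquely satisfiable formula comes from this literature. Proposition 18 requires neither dependence on the solution count alone nor sensitivity, and reaches a weaker conclusion. The consistency operator, viewed as a computable map that respects equivalence, is studied by Montalbán and Walsh (2019).

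## Conclusion

We have determined which changes of finite prioritised bases are computable over an essentially undecidable theory, assuming Ext and the preservation of ties. They are those that assign two fixed positions to each tie class. Adding faithfulness and the first two Darwiche–Pearl postulates leaves only lexicographic revision. An agent who reasons about arithmetic and rejects Recalcitrance must therefore give up one of these postulates, or the ability to compute her revised order.

Two questions remain open. We have not shown that symmetric polynomial-time policies are lexicographic under an assumption as weak as NP ≠ RP. Nor have we classified the computable policies that break ties, and Theorem 23 suggests that such a classification will involve provability logic.
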